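# A Least-Squares Proof of the Regret Bound for Anytime Tracking CUSUM

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the online tracking of a piecewise-constant mean in sub-Gaussian noise. Gafni, Iyengar and Zeevi showed that their Anytime Tracking CUSUM (ATC) algorithm pays logarithmic regret per change, however small or closely spaced the changes are. We give a short proof of their theorem, for the same algorithm and threshold, with explicit constants. The proof uses one classical identity twice. The weighted prediction errors between two restarts add up to a residual sum of squares, and the squared CUSUM statistic measures how much a split reduces that sum. A missed change therefore costs at most one squared threshold, in units of the noise variance proxy, on every sample path. No bias–variance decomposition or population statistic is needed. We also give a short proof of the accompanying minimax lower bound.

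## 1 Introduction

### 1.1 Background

A natural way to track a mean that occasionally jumps is to predict with a running average and restart it whenever a change detector raises an alarm. If nothing is assumed about the size or spacing of the jumps, some of them will be missed. The retained samples then mix several regimes, which affects both later predictions and later tests.

Gafni, Iyengar and Zeevi (2026a), henceforth GIZ, call this effect *endogenous confounding*. Their main theorem shows that ATC nevertheless has regret $O(\sigma^2(S+1)\log T+M^2S)$. Here $T$ is the horizon, $S$ the number of changes, $\sigma^2$ the variance proxy, and $M$ the diameter of the means.

Their proof has five lemmas. It splits the regret into bias and variance. It expresses the bias through an effective gap between the current mean and a mixture of earlier means, relates this gap to a population CUSUM statistic, and accounts for rounds in which the empirical statistic falls far below the population one. The variance requires a separate analysis of noise averages started at random times.

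This note works with the observed prediction errors instead. The test that ATC actually runs controls these errors deterministically, so we never have to ask whether a change is detectable.

### 1.2 Main contributions

**A pathwise bound on the cost of missed changes.** A test that raises no alarm certifies that no split of the current block improves its least-squares fit by much. Applying this once per change gives a deterministic bound on the prediction errors (Lemma A.1).

**A short proof of the upper bound.** Taking expectations and counting alarms yields Theorem 4.1 of GIZ, including its dependence on $\alpha$ and $M$. The decomposition, the effective gaps, the population statistic, and the conditioning at random times all disappear. Concentration of the CUSUM statistic is used only on windows with constant mean.

**A short proof of the lower bound.** A two-point comparison gives Theorem 4.2 of GIZ, which completes their near-optimality result.

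### 1.3 Related literature

The argument draws on two lines of work.

**Online learning in non-stationary environments.** The algorithm and both theorems are due to GIZ. We retain their union bound for false alarms and their truncation of the noise at a restart. Their later work on recurring means (Gafni et al., 2026b) also analyzes the detector through its population counterpart.

Baby and Wang (2019) study running averages with a wavelet-based restart rule, using a follow-the-leader reduction to an offline error. Our telescoping step is a reduction of this kind. Passing from losses on noisy observations to errors in the mean is also standard; see Baby et al. (2021). These two papers concern other algorithms and do not imply the bound for ATC.

**Least squares and change detection.** Our identity is the two-group analysis-of-variance formula. Its one-sample case is the update of Welford (1962), which also underlies recursive residuals (Brown et al., 1975) and predictive least squares (Wei, 1992). The link between CUSUM and least-squares splitting is well known in offline segmentation (Wang et al., 2020; Verzelen et al., 2023). Our contribution is to combine these two uses of the identity in the analysis of ATC.

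## 2 Problem formulation

Fix $T\ge2$. Time intervals are intervals of integers. The observations are $X_t=\mu_t+Z_t$ for $1\le t\le T$, where the $Z_t$ are independent, centered, and satisfy

$$\mathbb E e^{sZ_t}\le e^{\sigma^2s^2/2}\qquad\text{for all }s\in\mathbb R.$$

In particular, $\mathbb EZ_t^2\le\sigma^2$. For deterministic coefficients with $\sum_i c_i^2=1$, the Chernoff bound gives

$$\mathbb P\Big(\Big|\sum_i c_iZ_i\Big|\ge\sigma x\Big)\le2e^{-x^2/2},\qquad x\ge0. \tag{1}$$

The deterministic sequence $(\mu_t)$ is constant on each segment $[\tau_j,\tau_{j+1})$, where $1=\tau_0<\tau_1<\dots<\tau_S<\tau_{S+1}=T+1$, and it satisfies $|\mu_s-\mu_t|\le M$ for all $s,t$. We call $\tau_1,\dots,\tau_S$ the change points. Let $\mathcal E=\mathcal E_{S,T}(\sigma^2,M)$ be the class of such environments with at most $S$ changes.

A policy predicts $\hat\mu_t$ from $X_1,\dots,X_{t-1}$ and, possibly, an independent random seed. Its regret and the minimax regret are

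$$\mathcal R_T=\mathbb E\sum_{t=2}^T(\hat\mu_t-\mu_t)^2,\qquad \mathcal R_T^\star(\mathcal E)=\inf_{\text{policies}}\ \sup_{\mathcal E}\ \mathcal R_T .$$

## 3 The Anytime Tracking CUSUM (ATC) algorithm

### 3.1 Algorithm structure

Write $\bar X_{[r,t)}$ for the average of $X_r,\dots,X_{t-1}$. Fix $\alpha\in(0,1)$ and put $\alpha_r=6\alpha/(\pi^2r^2)$. For $r<k<t$, the statistic and threshold defined in Section 3.1 of GIZ are

$$\hat D^r_{k,t}=\frac1\sigma\sqrt{\frac{(k-r)(t-k)}{t-r}}\;\big|\bar X_{[r,k)}-\bar X_{[k,t)}\big|,$$

$$\gamma^r_t=\sqrt{6\log(t-r)+2\log\frac1{\alpha_r}+2\log\frac{\pi^2}{3}}=\sqrt{2\log\frac{\pi^4r^2(t-r)^3}{18\alpha}}. \tag{2}$$

ATC observes $X_1$ and sets $r=1$. In each round $t\ge2$ it does the following.

1. **Detection.** If $\hat D^r_{k,t}\ge\gamma_t^r$ for some $r<k<t$, it raises an alarm and sets $r\leftarrow t-1$.
2. **Prediction.** It outputs $\hat\mu_t=\bar X_{[r,t)}$ and then observes $X_t$.

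### 3.2 The statistic as a least-squares gain

Define the residual sum of squares

$$Q[r,t)=\min_{x\in\mathbb R}\sum_{i=r}^{t-1}(X_i-x)^2=\sum_{i=r}^{t-1}X_i^2-(t-r)\bar X_{[r,t)}^2 .$$

For $r<k<t$,

$$Q[r,t)-Q[r,k)-Q[k,t)=\sigma^2\big(\hat D^r_{k,t}\big)^2. \tag{3}$$

Indeed, if the two parts have lengths $a,b$ and averages $x,y$, the left side equals

$$ax^2+by^2-\frac{(ax+by)^2}{a+b}=\frac{ab}{a+b}(x-y)^2.$$

## 4 Regret analysis

### 4.1 Upper bound

**Theorem 4.1** (*Regret upper bound; GIZ, Theorem 4.1*). For every $\alpha\in(0,1)$ and every environment in $\mathcal E_{S,T}(\sigma^2,M)$,

$$\mathcal R_T^{\mathrm{ATC}}\le66\,\sigma^2(S+1+\alpha)(1+\log T)+32\,\sigma^2S\log(T/\alpha)+4M^2(S+\alpha).$$

Appendix A.2 contains the complete proof.

**Proof sketch.** Splitting off one sample at a time in (3) shows that the weighted prediction errors inside a block sum to the block's $Q$. Splitting off one true segment at a time shows that this $Q$ is at most the sum of $Z_t^2$ over the block, plus $O(\sigma^2\log(T/\alpha))$ per change. In expectation, the noise terms on the two sides cancel up to a harmonic sum for each block. Each alarm leaves one further round to pay for, and the expected number of alarms is at most $S+\alpha$.

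### 4.2 Lower bound

**Theorem 4.2** (*Regret lower bound; GIZ, Theorem 4.2*). For $1\le S<T$,

$$\mathcal R_T^\star(\mathcal E)\ge\frac{\min\{M,2\sigma\}^2}{256}\,(S+1)\left(1+\log\Big(\Big\lfloor\frac T{S+1}\Big\rfloor+1\Big)\right).$$

When $M\ge c_0\sigma$, this is the bound of GIZ with $c=\min\{c_0,2\}^2/256$. The proof, in Appendix A.3, uses only Gaussian environments.

**Proof sketch.** As in the variance part of the proof in GIZ, we draw independent means on equally spaced segments. The $n$-th prediction in a segment then has risk of order at least $\min\{M,2\sigma\}^2/n$. GIZ obtain this from the van Trees inequality. We use Le Cam's two-point method, averaged over translates in the manner of Ziv and Zakai (1969). The stated bound needs no argument about detection delay.

### 4.3 Discussion

- **Missed changes do not compound.** Identity (3) holds whatever mixture of regimes lies to the left of the split. The charge for a change is therefore the same regardless of how many earlier changes were missed.

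- **The threshold has two separate roles.** The pathwise bound uses only $(\gamma_t^r)^2=O(\log(T/\alpha))$. The alarm count uses only $\sum_{r<k<t}2e^{-(\gamma_t^r)^2/2}\le\alpha$. Any deterministic positive threshold with these two properties gives the same theorem up to constants.

## 5 Conclusion and future work

The regret bound for ATC follows from the fact that its predictor and its detector measure increments of the same residual sum of squares. Our proof uses the test at the true change points, and so relies on the full scan over splits. It would be useful to extend it to the faster geometric-grid scan that GIZ study numerically.

## A Appendix

### A.1 Notation

Let the detection step also run in round $T+1$. This uses only $X_1,\dots,X_T$ and affects no prediction. Let $A$ be the number of alarms, and let $1=r_0<r_1<\dots<r_A\le T$ be the successive values of $r$. Thus the $m$-th alarm occurs in round $r_m+1$. With $r_{A+1}=T+1$, the *blocks* $[r_m,r_{m+1})$ partition $[1,T]$.

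Let $n_t\ge1$ be the number of samples averaged in $\hat\mu_t$, and set

$$w_t=\frac{n_t}{n_t+1}\in\big[\tfrac12,1\big),\qquad Z_*=\max_{t\le T}|Z_t|,\qquad \lambda=16\sigma^2\log(T/\alpha).$$

Since $\pi^4/18<8\le T^3$, Eq. (2) gives $\sigma^2(\gamma_t^r)^2\le\lambda$ whenever $1\le r<t\le T+1$.

### A.2 Proof of Theorem 4.1

**Lemma A.1** (*Pathwise prediction bound*). On every sample path,

$$\sum_{t=2}^Tw_t(X_t-\hat\mu_t)^2\le\sum_{t=1}^TZ_t^2+S\lambda+A(M+2Z_*)^2 .$$

*Proof.* Fix a block $[r,r')$. For $r<t<r'$ we have $\hat\mu_t=\bar X_{[r,t)}$ and $n_t=t-r$. A single sample has $Q=0$, so (3), applied to $r<t<t+1$, reads

$$Q[r,t+1)-Q[r,t)=w_t(X_t-\hat\mu_t)^2.$$

Summing over $t$ gives

$$\sum_{r<t<r'}w_t(X_t-\hat\mu_t)^2=Q[r,r'). \tag{4}$$

Let $k_1<\dots<k_p$ be the change points strictly between $r$ and $r'$, and put $k_0=r$ and $k_{p+1}=r'$. For $1\le i\le p$, ATC tests the split $k_i$ in round $k_{i+1}\in[r+2,r']$, with restart index $r$, and raises no alarm. By (3),

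$$Q[r,k_{i+1})\le Q[r,k_i)+Q[k_i,k_{i+1})+\lambda .$$

Sum over $i$. On each $[k_i,k_{i+1})$ the true mean is constant, so it is a candidate in the minimum defining $Q$. Hence

$$Q[r,r')\le\sum_{i=0}^pQ[k_i,k_{i+1})+p\lambda\le\sum_{r\le t<r'}Z_t^2+p\lambda. \tag{5}$$

Now combine (4) and (5) and sum over the blocks. Each change point is counted at most once. The only rounds in $[2,T]$ omitted from the left side are $r_1,\dots,r_A$. Each contributes at most $(M+2Z_*)^2$, because $\hat\mu_t$ is an average of observations and any two observations differ by at most $M+2Z_*$. ∎

**Lemma A.2** (*Number of alarms; following GIZ*). We have $\mathbb EA\le S+\alpha$.

*Proof.* The $m$-th alarm is computed from the samples in $[r_{m-1},r_m]$. Their mean is constant unless $(r_{m-1},r_m]$ contains a change point. These half-open intervals are disjoint, so the exception applies to at most $S$ alarms.

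Every other alarm gives a distinct triple $r<k<t\le T+1$ such that the mean is constant on $[r,t)$ and $\hat D^r_{k,t}\ge\gamma_t^r$. For a deterministic triple with constant mean, $\sigma\hat D^r_{k,t}=|\sum_ic_iZ_i|$, where

$$\sum_ic_i^2=\frac{(k-r)(t-k)}{t-r}\Big(\frac1{k-r}+\frac1{t-k}\Big)=1.$$

Given $r$ and $n=t-r$, there are fewer than $n$ choices of $k$. By (1) and (2),

$$\mathbb EA\le S+\sum_{r\ge1}\sum_{n\ge1}n\cdot\frac{36\alpha}{\pi^4r^2n^3}=S+\alpha.\qquad∎$$

*Proof of Theorem 4.1.* For each fixed $t$, both $w_t$ and $\hat\mu_t$ are functions of $X_1,\dots,X_{t-1}$, and $Z_t$ is centered and independent of these. Therefore

$$\mathbb E\big[w_t(X_t-\hat\mu_t)^2-Z_t^2\big]=\mathbb E\big[w_t(\hat\mu_t-\mu_t)^2\big]-\mathbb E\Big[\frac1{n_t+1}\Big]\,\mathbb EZ_t^2 .$$

Sum over $2\le t\le T$, and use $w_t\ge\frac12$, $\mathbb EZ_t^2\le\sigma^2$ and Lemma A.1:

$$\tfrac12\mathcal R_T^{\mathrm{ATC}}\le\sigma^2+\sigma^2\,\mathbb E\sum_{t=2}^T\frac1{n_t+1}+S\lambda+2M^2\,\mathbb EA+8\,\mathbb E[AZ_*^2]. \tag{6}$$

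The counter $n_t$ takes each value in $[1,T-1]$ at most $A+1$ times, so

$$\sum_{t=2}^T\frac1{n_t+1}\le(A+1)\log T.$$

For the last term, put $u=4\sigma^2\log T$. Since $A\le T$, we have $AZ_*^2\le uA+T(Z_*^2-u)_+$. By (1) and a union bound,

$$\mathbb E[AZ_*^2]\le u\,\mathbb EA+T\int_u^\infty2Te^{-x/(2\sigma^2)}\,dx=4\sigma^2(\log T)\,\mathbb EA+4\sigma^2 .$$

Substituting both estimates into (6) gives

$$\tfrac12\mathcal R_T^{\mathrm{ATC}}\le33\sigma^2(1+\mathbb EA)(1+\log T)+S\lambda+2M^2\,\mathbb EA .$$

The theorem follows from Lemma A.2 and the definition of $\lambda$. ∎

### A.3 Proof of Theorem 4.2

Put $h=\min\{M,2\sigma\}$, $L=\lfloor T/(S+1)\rfloor\ge1$, and $\tau_j=jL+1$ for $0\le j\le S$. Every segment then has at least $L$ rounds. Take $\mathcal N(0,\sigma^2)$ noise, and draw the segment means independently and uniformly from $[0,h]$. Every resulting environment lies in $\mathcal E$, so it suffices to lower bound the average regret of an arbitrary policy.

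Consider the $n$-th round of a segment other than the first. Condition on the mean of this segment being $\theta$. Let $\rho(\theta)$ be the expected loss in this round, and let $P_\theta$ be the joint law of the past observations and the policy's seed. Set $\delta=h/(2\sqrt n)$.

The earlier segments and the seed have a law that does not depend on $\theta$, and they are independent of the $n-1$ samples from the current segment. Thus

$$\mathrm{KL}(P_\theta\,\|\,P_{\theta+\delta})=\frac{(n-1)\delta^2}{2\sigma^2}\le\frac12 .$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Lemma 2.5), shows that the measure $\min(P_\theta,P_{\theta+\delta})$ has mass $1-\mathrm{TV}\ge\frac12$. Every prediction $x$ satisfies $(x-\theta)^2+(x-\theta-\delta)^2\ge\delta^2/2$. Integrating against that measure gives

$$\rho(\theta)+\rho(\theta+\delta)\ge\delta^2/4 .$$

Now integrate over $\theta\in[0,h/2]$. Since $\delta\le h/2$, we obtain $2\int_0^h\rho\ge h\delta^2/8$. The average loss in this round is therefore

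$$\frac1h\int_0^h\rho(\theta)\,d\theta\ge\frac{\delta^2}{16}=\frac{h^2}{64n}.$$

Summing over the first $L$ rounds of each of the last $S$ segments yields

$$\mathcal R_T^\star(\mathcal E)\ge\frac{h^2S}{64}\sum_{n=1}^L\frac1n\ge\frac{h^2}{256}(S+1)\big(1+\log(L+1)\big),$$

where we used $S\ge(S+1)/2$ and $\sum_{n\le L}1/n\ge\max\{1,\log(L+1)\}$. ∎
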